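# Fully-Sharded Training with log log(1/ε) Bits per Weight, and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully-sharded data-parallel (FSDP) training saves memory by letting workers discard the weights after each use, so the weights must be sent again at every step. QSDP reduces this traffic by quantization, but to reach error $\varepsilon$ it sends on the order of $\log(1/\varepsilon)$ bits per weight per step. Sending only weight updates would avoid this, but it requires the copy of the model that sharding removes. We ask how many bits a worker that remembers nothing has to see. For losses with a Lipschitz Hessian, the answer is exponentially smaller. We give a protocol for memoryless workers that keeps the linear rate of gradient descent under the Polyak-Łojasiewicz condition, and the accelerated rate under strong convexity, with $O(\log\log(1/\varepsilon))$ bits per weight in an average step. We prove a matching lower bound for arbitrary randomized protocols. For fixed conditioning and smoothness, and in high dimension, sharded training therefore costs $\Theta(\log(1/\varepsilon)\log\log(1/\varepsilon))$ bits per weight in total, against $\Theta(\log(1/\varepsilon))$ without sharding.

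## 1 Introduction

Large models often do not fit in the memory of one device. In FSDP [17], each of $P$ workers owns a $1/P$ share of the weights. A worker gathers the other shares when it needs a gradient and frees them afterwards. Memory falls by a factor of $P$, and weight traffic becomes a main cost of training.

Markov, Vladu, Guo and Alistarh [10] reduce this traffic with QSDP, which rounds the weights to a randomly shifted grid of spacing $\delta$ and uses no extra memory. They compare its output with the best point of a coarser grid. To approach the true optimum, the grid must shrink. The rounding error is uniform on $[-\delta/2,\delta/2]$ in each of the $n$ coordinates, so an $\alpha$-strongly convex loss keeps an expected error of at least $\alpha n\delta^2/24$. Learning $b$ bits of the solution then takes $\Theta(b)$ steps of $\Theta(b)$ bits each, or $\Theta(b^2)$ bits per weight.

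Workers that store the model need only $\Theta(b)$ bits per weight [1, 18], since they are never told the leading bits twice. This raises the following question:

*Does a worker that forgets the weights need to receive them again at the current accuracy? If not, what is the communication price of sharding?*

**Contribution.** We answer this question for losses with a Lipschitz Hessian. Let $\kappa$ be the condition number. Let $\gamma$ be the logarithm of the normalized Lipschitz constant of the Hessian, which is roughly the number of leading bits of the weights that determine the curvature.

We give a protocol in which the workers keep no state. Its $T$ steps cost
$$T\big(\gamma+O(\log\kappa)\big)+O(b\log b)$$
bits per weight in total. Here $T=O(\kappa b)$ under the Polyak-Łojasiewicz (PL) condition, also with stochastic gradients, and $T=O(\sqrt\kappa\,b)$ under strong convexity. In most steps the workers see only a coarse version of the weights. They use it to compute a *difference* of two gradients, which is insensitive to an error shared by both arguments.

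We then prove that every protocol with memoryless workers needs
$$\Omega\big(\sqrt\kappa\,b\,(\gamma-6)_+ + b\log(b/\log\kappa)\big)$$
bits per weight when $\gamma\le b/4$. The bound allows arbitrary messages, arbitrary local computation and randomization. For fixed $\kappa$ and $\gamma$, the price of sharding is thus a factor of $\Theta(\log b)=\Theta(\log\log(1/\varepsilon))$.

## 2 Related Work

Training with weights on a fixed grid leaves an error floor. See [9], and [15, 20] for recent analyses. SDP4Bit [6] avoids the floor in sharded data parallelism by quantizing weight differences, but its workers keep a copy of the weights.

Tsitsiklis and Luo [18] began the study of the bit complexity of distributed optimization. In our notation, Alistarh and Korhonen [1] prove an upper bound of $O(\kappa b\log\kappa)$ bits per weight and a lower bound of essentially $\Omega(b)$. Ghadiri et al. [5] solve regression problems to high accuracy by sending only the middle bits of residuals. These protocols keep state at the workers. To our knowledge, for memoryless workers in high dimension, neither an $o(b^2)$ upper bound nor an $\omega(b)$ lower bound was known for our class of losses. Trade-offs between communication and space for discrete problems go back to [8].

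Our protocol builds on two earlier ideas. Estimating a gradient by accumulating differences comes from variance reduction [14], and Asi et al. [3] arrange such differences in a binary tree for private optimization. Using twice the precision half as often is the schedule of binary-cascade iterative refinement [7] and of relaxed multiplication [19]. We add the observation that the point at which a difference is evaluated can follow the same schedule, so nobody has to remember it.

Our lower bound splits a chain between two parties by parity, as Arjevani and Shamir [2] do for algorithms obeying a span condition. It also uses the inductive structure of pointer chasing [16] and the averaging step of round elimination [12]. Our use of robustly independent vectors is related to the memory lower bounds of [11].

## 3 Background and Motivation

### 3.1 Sharded Training as a Communication Problem

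Worker $i\in\{1,\dots,P\}$, where $P\ge2$, holds a loss $f_i:\mathbb R^n\to\mathbb R$. The goal is to minimize $f=\frac1P\sum_i f_i$. A machine in FSDP has two roles: it owns a shard, and it computes gradients. We call the union of the shards the *store*, and we reserve the word *worker* for the second role.

**Definition 1 (protocol with memory $M$).** In each round, the store sends a bit string to each worker, and each worker answers with a bit string. Between rounds, a worker keeps a state of $\lfloor Mn\rfloor$ bits, initially zero. Its answer and next state are arbitrary measurable functions of $f_i$, the message, its state, the round number and a shared random string. The store has no input and produces the output.

The *width* of a round is the largest number of bits exchanged with one worker, divided by $n$. The *cost* of a run is the sum of its widths.

Both quantities are measured in bits per weight. Our protocol has $M=0$, and its store can be sharded (Section 5). Our lower bound gives the store unlimited memory and computation. In particular, the store may relay messages between workers.

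### 3.2 Quantization

Logarithms are in base 2, and $\|\cdot\|$ is the Euclidean or operator norm. Let $Q_\xi$ round each coordinate to the nearest multiple of $\xi/\sqrt n$. Then $\|Q_\xi(v)-v\|\le\xi/2$, and $Q_\xi(v)$ has a self-delimiting encoding of at most
$$(n+1)\big(\log(1+\|v\|/\xi)+4\big)\ \text{ bits}.\tag{1}$$
To see this, send $j=\lceil\log(1+\|v\|/\xi)\rceil$ in unary. For each integer coordinate, send its sign, its $j$ low bits, and its quotient by $2^j$ in unary. The integer vector has $\ell_1$ norm at most $n(\|v\|/\xi+1/2)$, so the quotients sum to at most $n$.

## 4 Training with Coarse Weights and Provable Convergence

### 4.1 Background and Assumptions

**Analytical Assumptions.** We use the following conditions.

1. Each $f_i$ is twice continuously differentiable, with $\|\nabla^2f_i\|\le\beta$ and $\|\nabla f_i(0)\|\le\beta R$. The average $f$ attains its minimum $f^\star$ at a point of norm at most $R$.
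2. The Hessian $\nabla^2f$ is $\Gamma$-Lipschitz, where $\Gamma=2^\gamma\beta/R$ and $1\le\gamma\le n$.

We call $f$ *$\alpha$-PL* if $\frac12\|\nabla f(x)\|^2\ge\alpha(f(x)-f^\star)$ for all $x$. Every $\alpha$-strongly convex function is $\alpha$-PL. We put $\kappa=\beta/\alpha\ge2$ and write the target error as
$$\varepsilon=4^{-b}\beta R^2,\qquad b\ge2.$$

### 4.2 Main Theoretical Results

**Theorem 2 (upper bound).** *Under Assumptions 1 and 2, there is a protocol with $M=0$ and $T+1$ rounds whose output $x$ satisfies $\mathbb Ef(x)-f^\star\le\varepsilon$, and whose expected cost is at most*
$$T\big(\gamma+O(\log\kappa)\big)+O(b\log b),$$
*in each of the following cases.*

*(a) The loss $f$ is $\alpha$-PL, and $T=O(\kappa b)$. It suffices for each worker to have unbiased stochastic gradients of $f_i$ with variance at most $\sigma^2$. It evaluates $O\big(T(1+\sigma^2/(\alpha\varepsilon))\big)$ of them.*

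*(b) The loss $f$ is $\alpha$-strongly convex, gradients are exact, and $T=O(\sqrt\kappa\,b)$. The protocol is deterministic. For every $\ell\ge1$, all but $O(b/\ell+1)$ of its rounds have width at most $\gamma+O(\ell+\log\kappa)$.*

**Theorem 3 (lower bound).** *There are absolute constants $c,C>0$ for which the following holds. Let*
$$\kappa\ge C,\qquad b\ge C(M+\log\kappa),\qquad 1\le\gamma\le b/4,\qquad n\ge CP\kappa^4b^{10}.$$
*Consider a protocol with memory $M$ and at most $2^n$ rounds. Suppose it returns an $\varepsilon$-minimizer with probability at least $2/3$ whenever Assumptions 1 and 2 hold and $f$ is $\alpha$-strongly convex. Then its worst-case cost is at least*
$$c\left(\sqrt\kappa\,b\,(\gamma-M-6)_+ + b\log\frac{b}{M+\log\kappa}\right).$$
*The bound already holds for the bits sent to the workers, among protocols of cost at most $\sqrt\kappa\,b^2$.*

**Corollary 4 (price of sharding).** *Let $M=0$, and let $\kappa,b,n$ be as in Theorem 3. If $\gamma\ge\log\kappa$, the optimal cost for strongly convex losses is*
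$$\Theta\big(\sqrt\kappa\,b\min\{\gamma,b\}+b\log b\big).$$
*For fixed $\kappa$ and every $\gamma\ge1$, it is $\Theta\big(b\min\{\gamma,b\}+b\log b\big)$, for both strongly convex and PL losses.*

When the goal is a stationary point, the dependence of the width on the accuracy disappears.

**Corollary 5 (non-convex losses).** *Suppose that Assumptions 1 and 2 hold, gradients are exact, and $\|x\|\le R$ whenever $f(x)\le f(0)$. For $0<\eta\le\beta R$, a protocol with $M=0$ finds a point with $\|\nabla f(x)\|\le\eta$ in $T=O((\beta R/\eta)^2)$ rounds, at cost $T(\gamma+O(1))$.*

**Discussion.** For fixed $\kappa$ and $\gamma$, the results compare as follows.

| Method | Worker memory | Total bits per weight |
|---|---|---|
| Quantized updates [1] | whole model | $\Theta(b)$ |
| QSDP [10] with a shrinking grid | none | $\Theta(b^2)$ |
| This paper | none | $\Theta(b\log b)$, optimal |

The number of stochastic gradients in Theorem 2(a) has the same order as the iteration count in [10, Theorem 2]. The gain in communication relies on Assumption 2, which [10] does not make.

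Theorem 3 also shows that a small cache does not remove the price. A cost of $O(b)$ requires $M=\Omega(b)$, a constant fraction of the whole model at every worker.

### 4.3 Analysis Overview

A gradient evaluated at coarse weights has a large absolute error. A gradient difference evaluated at coarse weights has an error proportional to the displacement.

**Lemma 6.** *For all $x,\bar x,d,\bar d\in\mathbb R^n$,*
$$\big\|[\nabla f(x+d)-\nabla f(x)]-[\nabla f(\bar x+\bar d)-\nabla f(\bar x)]\big\|\le\Gamma\|x-\bar x\|\,\|d\|+\beta\|d-\bar d\|.$$

So $\gamma+s$ bits of $x$ and $s$ bits of $d$ give the difference up to $O(2^{-s}\beta\|d\|)$, however small $d$ is. Summing such differences over consecutive steps is not enough, because the early errors would stay forever. We instead write the gradient at time $t$ as a sum of differences over the dyadic intervals in the binary expansion of $t$.

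An interval of length $h$ is then used for only $h$ further steps. If the optimizer gains $\lambda$ bits per step, this interval needs about $2\lambda h$ bits of relative precision. There are about $T/(2h)$ such intervals. Each dyadic length therefore costs $O(\lambda T)=O(b)$ bits, and summing over the lengths gives the term $b\log b$.

For the lower bound, we hide the minimizer at a random address known to half of the workers. For the other half, the $\ell$-th digit of the Hessian is an independent random function of the first $\gamma+O(\ell)$ bits of the weights. Assumption 2 leaves room for such a dependence. A worker who receives noticeably fewer than $\gamma+\ell$ bits per weight cannot tell which version of this digit matters.

We show that without access to this digit, the error cannot fall by more than $O(\ell+\log\kappa)$ further bits. So about $b/\ell$ rounds must have width about $\gamma+\ell$ or more. This matches the profile in Theorem 2(b), and its harmonic sum is $b\log b$. Full proofs are in Appendices A and B.

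## 5 Implementation

Algorithm 1 supplies gradient estimates $g_0,\dots,g_T$ at points $x_0=0,x_1,\dots,x_T$ chosen adaptively by an optimizer. Its parameters are the target accuracies $r_t=r_02^{-\lambda t}$, where $0<r_0\le R$ and $0\le\lambda\le1$. Let $h(t)$ be the largest power of two dividing $t$, and set
$$\xi_0=\frac{r_T}{20},\qquad \xi_t=\frac{r_{\min\{t+h(t),\,T\}}}{20\,h(t)^{1/4}}\quad(t\ge1).$$

> **Algorithm 1: Gradient tracking with memoryless workers**
>
> In round $0$, worker $i$ sends $Q_{\beta\xi_0}(\nabla f_i(0))$, and $g_0$ is the average of the answers.
>
> In round $t\ge1$:
>
> 1. The store sets $u=t-h(t)$, $\ d=x_t-x_u$ and $s_t=\lceil\log(1+\|d\|/\xi_t)\rceil$.
> 2. (AllGather) It sends $s_t$, $\ \bar x=Q_{2^{-\gamma-s_t}R}(x_u)$ and $\bar d=Q_{\xi_t}(d)$.
> 3. (Reduce-Scatter) Worker $i$ answers $Q_{\beta\xi_t}\big(\nabla f_i(\bar x+\bar d)-\nabla f_i(\bar x)\big)$.
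> 4. The store sets $g_t$ to $g_u$ plus the average of the answers.

**Stochastic gradients.** If $\sigma>0$, a worker replaces each gradient in round $t$ by the mean of $\lceil2\sigma^2/(\beta\xi_t)^2\rceil$ fresh stochastic gradients. Before rounding, it projects its result onto the ball of radius $\beta\|\bar d\|$, or $\beta R$ in round $0$.

**Sharding the store.** Call $t,\ t-h(t),\dots,0$ the *path* of $t$. It is obtained by clearing the binary digits of $t$ from the lowest one up. The index $t-h(t)$ lies on the path of $t-1$, so the store only keeps the $O(\log T)$ pairs $(x_u,g_u)$ on the current path. Apart from scalar norms, all its operations are coordinatewise, so it can be sharded like ordinary optimizer state. The two gradient evaluations in step 3 can proceed together, one layer at a time. As in [10], we compress only what is transmitted, and we treat local arithmetic as exact.

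## 6 Conclusion

A sharded worker does not need to see the weights at the accuracy that training has reached. It needs enough bits to determine the curvature, plus an overhead that averages $\log\log(1/\varepsilon)$ bits for fixed conditioning. Both contributions are necessary.

Our results are theoretical, and we have not tested the protocol on language models. The hard instances have very long descriptions, and some of their local losses are non-convex. We leave open whether quadratic losses also require $\Omega(b\log b)$ bits, and what the exact dependence on $\kappa$ is when $\gamma<\log\kappa$.

## References

[1] D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. NeurIPS 2021. arXiv:2010.08222.

[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[3] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML 2021.

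[4] N. Bansal, A. Gupta. Potential-function proofs for gradient methods. Theory of Computing, 2019.

[5] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC 2024.

[6] J. Jia et al. SDP4Bit: toward 4-bit communication quantization in sharded data parallelism for LLM training. arXiv:2410.15526.

[7] A. Kiełbasiński. Iterative refinement for linear systems in variable-precision arithmetic. BIT, 1981.

[8] T. Lam, P. Tiwari, M. Tompa. Trade-offs between communication and space. JCSS, 1992.

[9] H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: a deeper understanding. NeurIPS 2017.

[10] I. Markov, A. Vladu, Q. Guo, D. Alistarh. Quantized distributed training of large models with convergence guarantees. arXiv:2302.02390.

[11] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT 2022.

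[12] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.

[13] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

[14] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML 2017.

[15] M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: quantized training without full-precision master weights. arXiv:2601.22101.

[16] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Computing, 1993.

[17] S. Rajbhandari, J. Rasley, O. Ruwase, Y. He. ZeRO: memory optimizations toward training trillion parameter models. SC 2020.

[18] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[19] J. van der Hoeven. Relax, but don't be too lazy. J. Symbolic Computation, 2002.

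[20] S.-A. Xu, H. Li, J. Ma, Y. Cui. Beyond shadow weights: quantization-aware training as quantized-endpoint descent. arXiv:2609.21834.

## A Convergence Proofs

### A.1 Overview

We first analyze Algorithm 1 for an arbitrary optimizer, and then apply the analysis to three iterations. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

*Proof of Lemma 6.* Replacing $\bar d$ by $d$ changes the second bracket by at most $\beta\|d-\bar d\|$. What remains is $\int_0^1[\nabla^2f(x+td)-\nabla^2f(\bar x+td)]\,d\;\mathrm dt$, whose norm is at most $\Gamma\|x-\bar x\|\|d\|$. ∎

**Lemma 7.** *Algorithm 1 satisfies $\|g_t-\nabla f(x_t)\|_{L^2}\le\beta r_t$ for all $t\le T$. Suppose in addition that, for some $V\ge2$,*
$$\max_t\mathbb E\|x_t\|\le VR\qquad\text{and}\qquad\frac1T\sum_{t<T}\frac{\mathbb E\|x_{t+1}-x_t\|}{r_t}\le V.$$
*Then its expected cost is at most $T\gamma+O\big(T\log V+\lambda T\log T+\log(R/r_0)\big)$.*

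*Proof.* **Accuracy.** Compare the average answer in round $t\ge1$ with $\nabla f(x_t)-\nabla f(x_u)$. By Lemma 6, quantizing the arguments causes an error of at most
$$\Gamma\cdot\tfrac12\,2^{-\gamma-s_t}R\,\|d\|+\tfrac12\beta\xi_t\le\beta\xi_t.$$
Sampling adds at most $\beta\xi_t$ in $L^2$. The projection does not increase this error, since the ball contains the exact difference. Rounding the answers adds at most $\beta\xi_t/2$. The total is at most $\frac52\beta\xi_t$. In round $0$ it is at most $\frac32\beta\xi_0$.

The error of $g_t$ is the sum of these errors along the path of $t$. The nonzero indices $j$ on this path have distinct values $h(j)$ and satisfy $t<j+h(j)$. Hence $\xi_j\le r_t/(20h(j)^{1/4})$, and
$$\|g_t-\nabla f(x_t)\|_{L^2}\le\frac{\beta r_t}{20}\Big(\frac32+\frac52\sum_{k\ge0}2^{-k/4}\Big)\le\beta r_t.$$

**Cost.** By (1), round $0$ has width $O(1+\lambda T+\log(R/r_0))$. In round $t\ge1$, each answer has norm at most $\beta\|\bar d\|$ before rounding. Using (1) and $\gamma\le n$, the width is at most
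$$\gamma+O\big(1+s_t+\log(1+\|x_u\|/R)\big).\tag{2}$$

Let $h=h(t)$ and $v_j=\|x_{j+1}-x_j\|/r_j$, and let $\bar v_t$ be the mean of $v_j$ over $u\le j<t$. Then $\|d\|\le r_uh\bar v_t$ and $\xi_t\ge r_u2^{-2\lambda h}/(20h^{1/4})$. Therefore
$$s_t\le2\lambda h+\tfrac54\log h+\log(1+\bar v_t)+6.\tag{3}$$

At most $T/h$ indices $t\le T$ have $h(t)\ge h$. It follows that
$$\sum_th(t)=O(T\log 2T),\qquad\sum_t\log h(t)=O(T),\qquad\sum_t\sqrt{h(t)}=O(T).\tag{4}$$
Each $j$ lies in at most one interval $[t-h(t),t)$ of each length, so $\sum_t\bar v_t\le2\sum_jv_j$. Jensen's inequality gives $\sum_t\mathbb E\log(1+\bar v_t)\le T\log(1+2V)$ and $\mathbb E\log(1+\|x_u\|/R)\le\log(1+V)$. Summing (2) and (3) over $t$ proves the claim. ∎

### A.2 Gradient Descent under the PL Condition

*Proof of Theorem 2(a).* Set $2^{-\lambda}=1-1/(4\kappa)$, $\ r_0=R/\sqrt{3\kappa}$ and $T=\lceil b/\lambda\rceil$. The store runs
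$$x_{t+1}=Q_{r_t}(x_t-g_t/\beta).\tag{5}$$
Write $x_{t+1}=x_t-\nabla f(x_t)/\beta+e_t$. Lemma 7 gives $\|e_t\|_{L^2}\le\frac32r_t$, and smoothness gives
$$f(x_{t+1})\le f(x_t)-\frac1{2\beta}\|\nabla f(x_t)\|^2+\frac\beta2\|e_t\|^2.\tag{6}$$
By the PL condition, $\Delta_t=\mathbb Ef(x_t)-f^\star$ satisfies $\Delta_{t+1}\le(1-1/\kappa)\Delta_t+\frac98\beta r_t^2$. We have $\Delta_0\le\beta R^2/2$ and $r_{t+1}^2\ge(1-\frac1{2\kappa})r_t^2$, so induction gives $\Delta_t\le3\kappa\beta r_t^2$. In particular, $\Delta_T\le\varepsilon$.

Since $\|\nabla f\|^2\le2\beta(f-f^\star)$, we have
$$\mathbb E\|x_{t+1}-x_t\|\le\big(\sqrt{6\kappa}+\tfrac32\big)r_t\le4\sqrt\kappa\,r_t.$$
Summing over $t$ gives $\mathbb E\|x_t\|\le10\kappa R$. Lemma 7 therefore applies with $V=10\kappa$. It gives the stated cost because $\lambda T\log T=O(b\log b+b\log\kappa)$.

Finally, $(\beta r_T)^2\ge\alpha\varepsilon/12$. Round $t\ge1$ thus uses $O\big(1+\sqrt{h(t)}\,\sigma^2/(\alpha\varepsilon)\big)$ samples, and round $0$ uses $O(1+\sigma^2/(\alpha\varepsilon))$. The sample bound follows from (4). ∎

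### A.3 Acceleration

*Proof of Theorem 2(b).* Let $x^\star$ be the minimizer, let $\tau=\kappa^{-1/2}$, and let $\Phi(x,z)=f(x)-f^\star+\frac\alpha2\|z-x^\star\|^2$. Nesterov's step is
$$y=\frac{x+\tau z}{1+\tau},\qquad x^+=y-\frac1\beta\nabla f(y),\qquad z^+=(1-\tau)z+\tau y-\frac\tau\alpha\nabla f(y).$$
For $\beta$-smooth, $\alpha$-strongly convex $f$ and all $x,z$, it satisfies $\Phi(x^+,z^+)\le(1-\tau)\Phi(x,z)$ [13, 4].

Set $2^{-\lambda}=1-\tau/4$, $\ r_0=\tau R/6$, $\ T=\lceil b/\lambda\rceil$ and $x_0=z_0=0$. Apply Algorithm 1 to the points $y_t$. Use $g_t$ in place of $\nabla f(y_t)$, and round $x^+$ and $z^+$ with $Q_{r_t}$. This moves $x^+$ by at most $\frac32r_t$ and $z^+$ by at most $\frac32\sqrt\kappa\,r_t$.

The function $\sqrt{f-f^\star}$ is $\sqrt{\beta/2}$-Lipschitz, so $\Phi_t=\Phi(x_t,z_t)$ satisfies
$$\sqrt{\Phi_{t+1}}\le(1-\tau/2)\sqrt{\Phi_t}+\tfrac32\sqrt\beta\,r_t.$$
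Since $\Phi_0\le\beta R^2$, induction gives $\sqrt{\Phi_t}\le6\sqrt\beta\,r_t/\tau$. Hence $\Phi_T\le\varepsilon$.

We also get $\|y_t-x^\star\|\le\sqrt{2\Phi_t/\alpha}\le9\kappa r_t$. So Lemma 7 applies with $V=18\kappa$ and gives the cost. Moreover, every $\bar v_t$ is at most $18\kappa$, and $\log h\le\lambda h+\log(1/\lambda)$. By (2) and (3), round $t\ge1$ has width at most $\gamma+O(\lambda h(t)+\log\kappa)$. At most $\lambda T/\ell=O(b/\ell)$ rounds have $\lambda h(t)\ge\ell$. ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 4.* For $\gamma\le b$, the upper bounds follow from Theorem 2 with exact gradients. For $\gamma>b$, use the same iterations with a direct exchange: round the query point with $Q_{r_t}$ and the local gradients with $Q_{\beta r_t}$. This has gradient error at most $\beta r_t$ and width $O(b+\log\kappa)=O(b)$.

For the lower bounds, apply Theorem 3 with $\min\{\gamma,b/4\}$ in place of $\gamma$, which only shrinks the class of losses. If $\gamma\ge\log\kappa$, this minimum is at least 12 for large $C$, and the first term of the bound absorbs $b\log\log\kappa$. For fixed $\kappa$, the second term absorbs the loss of $6\sqrt\kappa\,b$ in the first. ∎

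*Proof of Corollary 5.* Set $\lambda=0$, $\ r_0=\eta/(4\beta)$ and $T=\lceil12(\beta R/\eta)^2\rceil$. Run (5) until $\|g_t\|\le3\eta/4$, and keep $x_t$ fixed from then on. At that point $\|\nabla f(x_t)\|\le\eta$.

At every earlier step, $\|\nabla f(x_t)\|>\eta/2=2\beta r_0$. By (6), such a step lowers $f$ by at least $\frac7{32\beta}\|\nabla f(x_t)\|^2$. Hence $\|x_t\|\le R$ throughout, and the squared gradient norms of these steps sum to less than $3\beta^2R^2$. So there are fewer than $T$ of them.

Each such step has length at most $2\|\nabla f(x_t)\|/\beta$, which gives $\sum_tv_t^2\le16T$. Lemma 7 applies with $V=4$. ∎

## B Lower Bound Proofs

### B.1 Overview

We reduce Theorem 3 to the following two-party statement. Its strength is that the matrices $S_j$ are arbitrary, so the secret part of each factor may be far smaller than the public part.

**Lemma 8.** *Let $K\ge3$, and let $U_1,\dots,U_K$ be independent Haar-distributed orthogonal $m\times m$ matrices. Fix scalars $\mu_j>0$, matrices $S_j$ and a vector $v_0\ne0$, and define*
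$$v_j=(\mu_jU_j+S_j)\,v_{j-1}.$$
*Alice and Bob have independent inputs. Alice's includes the $U_j$ with $j$ odd, and Bob's includes those with $j$ even. For $j=1,\dots,K-1$, the holder of $U_j$ sends a message $\Pi_j$, which is a function of their input and the earlier messages. The last message is a vector $\hat v$.*

*Let $\mathcal I$ be the mutual information between $(\Pi_1,\dots,\Pi_{K-2})$ and $(U_1,\dots,U_K)$. Then*
$$\Pr\Big[\|\hat v-v_K\|<\tfrac12\|v_0\|\,\mu_1\cdots\mu_K\Big]=O\Big(\frac{K^3\mathcal I}{m^2}+\frac{K^2}m\Big).$$

We construct the instance in Section B.2, prove Theorem 3 in Section B.3, and prove Lemma 8 in Section B.4. By rescaling, we take $\beta=R=1$.

### B.2 The Hard Instance

**Parameters.** Let $\theta=(c_1\kappa)^{-1/2}$, where $c_1\le1$ is an absolute constant fixed in Lemma 9. Since $\kappa\ge C$, we may assume $\theta\le1/4$. There are levels $\ell=0,\dots,L$, where $L=\lfloor b/100\rfloor$, with radii and amplitudes
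$$\rho_\ell=2^{-\gamma-2-5\ell},\qquad a_0=1-2\theta,\qquad a_\ell=\theta\,2^{-6\ell}\quad(\ell\ge1).$$
These satisfy
$$\sum_\ell a_\ell\le1-\theta,\qquad\sum_\ell a_\ell/\rho_\ell\le2^{\gamma+3}.\tag{7}$$
Put $K_\ell=\lfloor b/(4\log(1/a_\ell))\rfloor$. For large $C$ we have $3\le K_\ell\le K_0$, and
$$K_0=\Theta(\sqrt\kappa\,b),\qquad K_\ell=\Omega\Big(\frac b{\ell+\log\kappa}\Big)\quad(\ell\ge1).\tag{8}$$

Let $m=\lfloor n/(bK_0)\rfloor$. Split the coordinates as $x=(y,z)$, where $z=(z_1,\dots,z_{K_0})$ has blocks in $\mathbb R^m$ and $y$ has dimension $n_0\ge n(1-1/b)$. Let $z_0\in\mathbb R^m$ be a constant vector of norm $\theta\rho_L/4$.

**Addresses.** Let $W_0$ be a maximal $10\rho_0$-separated subset of the ball of radius $1/2$ in $\mathbb R^{n_0}$. Let $Y_\ell$ be a maximal $10\rho_{\ell+1}$-separated subset of the ball of radius $\rho_\ell$. Set $W_{\ell+1}=W_\ell+Y_\ell$, and call the points of $w+Y_\ell$ the children of $w\in W_\ell$.

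Each $W_\ell$ is $10\rho_\ell$-separated, and all descendants of $w\in W_\ell$ lie within $\frac{32}{31}\rho_\ell$ of $w$. Comparing volumes gives $|W_0|\ge2^{(\gamma-3)n_0}$ and $|Y_\ell|\ge2^{n_0}$. Since $\gamma+\ell\le b$, we obtain
$$|W_\ell|\ge2^{(\gamma+\ell-4)n}.\tag{9}$$

**Cutoffs.** We fix two smooth radial functions on $\mathbb R^n$.

- The function $\chi$ equals 1 for $\|x\|\le3$ and 0 for $\|x\|\ge4$. It and its first three derivatives are bounded by absolute constants.
- The function $\psi$ is convex, vanishes for $\|x\|\le1/3$, and has $\nabla^2\psi\succeq I$ for $\|x\|\ge1$. Its second and third derivatives are bounded by absolute constants.

For $\psi$, take a radial profile whose second derivative rises smoothly from 0 at radius $1/3$ to 3 at radius $2/3$ and then stays constant.

**Alice's loss.** For every address $w$ at every level, and every odd $j\le K_0$, draw an independent Haar matrix $U_j^w$. If $w\in W_\ell$ has ancestors $w_0,\dots,w_\ell=w$, define
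$$A_j^w=\sum_{l\le\ell}a_lU_j^{w_l},\qquad q^w(z)=\frac12\sum_{j\text{ odd}}\|z_j-A_j^wz_{j-1}\|^2.$$
Let $w^-$ be the parent of $w$, with $q^{w^-}=0$ at level 0. Set
$$F_A(x)=\sum_{\ell=0}^L\ \sum_{w\in W_\ell}\chi\Big(\frac{x-(w,0)}{\rho_\ell}\Big)\big(q^w(z)-q^{w^-}(z)\big).$$

For $w\in W_\ell$, the difference $q^w-q^{w^-}$ is a quadratic form in $(z_0,z)$ of norm $O(a_\ell)$. On the support of its cutoff, $\|(z_0,z)\|\le5\rho_\ell$. The supports at one level are disjoint. Hence, for an absolute constant $C_1$,
$$\text{the $k$-th derivative of level $\ell$ of $F_A$ has norm at most }C_1a_\ell\rho_\ell^{2-k}\qquad(k=1,2,3).\tag{10}$$

**Bob's loss.** Independently, draw a uniform leaf $w^\star\in W_L$, with ancestors $w_\ell^\star$, and a Haar matrix $U_j$ for every even $j\le K_0$. Set
$$F_B(x)=\frac12\|y-w^\star\|^2+\frac12\sum_{j\text{ even}}\|z_j-a_0U_jz_{j-1}\|^2+(C_1+2)\sum_{\ell=0}^La_\ell\rho_\ell^2\,\psi\Big(\frac{x-(w^\star,0)}{\rho_\ell}\Big).$$

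Give $\lfloor P/2\rfloor$ workers, called Alice's, the loss $\frac{c_1P}{\lfloor P/2\rfloor}F_A$. Give the others the loss $\frac{c_1P}{\lceil P/2\rceil}F_B$. Then $f=c_1(F_A+F_B)$.

**Lemma 9.** *For a small enough absolute constant $c_1$, every such instance satisfies Assumptions 1 and 2, and $f$ is $(1/\kappa)$-strongly convex. Its minimizer is $(w^\star,z^\star)$, where $z_0^\star=z_0$ and*
$$z_j^\star=A_j^{w^\star}z_{j-1}^\star\ \ (j\text{ odd}),\qquad z_j^\star=a_0U_jz_{j-1}^\star\ \ (j\text{ even}).$$

*Proof.* By (7) and (10), $F_A$ has gradient and Hessian $O(1)$ and third derivative $O(2^\gamma)$. The same bounds on the second and third derivatives hold for $F_B$. Since $\nabla F_B(w^\star,0)=0$ and $\|w^\star\|\le2/3$, we also have $\|\nabla F_B(0)\|=O(1)$. None of these constants depends on $\theta$, so a small absolute $c_1$ gives all the required derivative bounds.

For strong convexity, fix $x$. Let $\ell$ be the largest level with $\|x-(w^\star,0)\|\le\rho_\ell$, or $\ell=-1$ if there is none. At each level $l>\ell$, the terms of $F_A$ have Hessian at least $-C_1a_lI$, and the $\psi$-term has Hessian at least $(C_1+2)a_lI$. Together they contribute at least $2a_lI$. If $\ell=-1$, this gives $\nabla^2(F_A+F_B)(x)\succeq2a_0I\succeq I$.

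Suppose $\ell\ge0$. At each level $l\le\ell$, the point $x$ is at distance less than $3\rho_l$ from $(w_l^\star,0)$. Near $x$, the cutoff of this ancestor equals 1 and all other cutoffs at level $l$ vanish. These levels of $F_A$ therefore telescope to $q^{w_\ell^\star}$.

Adding the quadratic part of $F_B$ gives a Hessian equal to $I$ in $y$ and to $(I-N)^\top(I-N)$ in $z$. Here $N$ is block subdiagonal, and $\|N\|\le1-\theta$ by (7). The remaining $\psi$-terms are convex. So in all cases $\nabla^2f\succeq c_1\theta^2I=I/\kappa$.

Finally, $\|z^\star\|\le\|z_0\|/\theta=\rho_L/4$, so $(w^\star,z^\star)$ has norm at most 1. Near this point, all $\psi$-terms vanish and $F_A=q^{w^\star}$. Thus $f$ is locally a sum of squares that vanishes there, and the point is the minimizer. ∎

### B.3 Counting Wide Rounds

*Proof of Theorem 3.* We may assume that the cost is always at most $\sqrt\kappa\,b^2$, since otherwise the bound holds. Put $B_\ell=\gamma+\ell-M-6$, and fix a level $\ell$ with $B_\ell\ge0$. Call a round *wide* if the store sends some worker more than $B_\ell n$ bits, and let $N_\ell$ be the number of wide rounds. We claim that, on the random instance,
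$$\Pr[N_\ell\ge K_\ell/4]\ge1/2.\tag{11}$$

**Narrow rounds reveal almost nothing about level $\ell$.** Let $Z$ be the table that lists the answer and next state of each of Alice's workers, for every round number, every state, and every message of at most $B_\ell n$ bits. Answers longer than the cost bound never occur in a run, and we record them as empty.

The table has at most $P\cdot2^n\cdot2^{Mn}\cdot2^{B_\ell n+1}$ entries, each of $O(n\sqrt\kappa\,b^2)$ bits. By the assumption on $n$ and by (9), its length in bits is at most $2^{(M+B_\ell+2)n}\le|W_\ell|$.

Let $\mathcal G$ consist of the shared random string and all of Alice's matrices at levels other than $\ell$. The tuples $U^w=(U_j^w)_j$ for $w\in W_\ell$ are independent given $\mathcal G$. Therefore
$$\sum_{w\in W_\ell}I(Z;U^w\mid\mathcal G)\le H(Z\mid\mathcal G)\le|W_\ell|.$$
The ancestor $w_\ell^\star$ is uniform on $W_\ell$, and $w^\star$ is independent of Alice's matrices and of the shared string. Hence
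$$I\big(Z;U^{w_\ell^\star}\mid\mathcal G,w^\star\big)\le1.\tag{12}$$

**A two-party simulation.** Let $k=\lfloor(K_\ell-3)/2\rfloor$ and $K=2k+3\le K_\ell$. Condition on $(\mathcal G,w^\star)$. Alice's input is now her collection of level-$\ell$ matrices, and Bob's is the collection of $U_j$ with $j$ even. These inputs are independent.

By Lemma 9, the vectors $v_j=z_j^\star$ have the form required by Lemma 8. For even $j$, take $\mu_j=a_0$ and $S_j=0$. For odd $j$, take
$$U_j=U_j^{w_\ell^\star},\qquad\mu_j=a_\ell,\qquad S_j=\sum_{l\ne\ell}a_lU_j^{w_l^\star}.$$

Alice first sends $Z$. Bob then simulates the store and all the workers, using $Z$ for Alice's workers in rounds that are not wide. In a wide round, he sends Alice the round number together with the states and incoming messages of her workers. She returns their answers and new states.

If a $(k+1)$-st wide round occurs, Bob gives up and sets $\hat v=0$. Otherwise, $\hat v$ is block $z_K$ of the output. After padding with empty messages, the simulation has $2k+2=K-1$ alternating messages, the last of which is $\hat v$.

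Each message between the first and the last has $O(Pn\sqrt\kappa\,b^2)$ bits. By (12) and (8), the average of $\mathcal I$ over $(\mathcal G,w^\star)$ is $O(Pn\kappa b^3)$. The bound in Lemma 8 is affine in $\mathcal I$, so its average is
$$O\Big(\frac{K_0^3Pn\kappa b^3}{m^2}+\frac{K_0^2}m\Big)=O\Big(\frac{P\kappa^{7/2}b^{10}}n\Big),$$
which is at most $1/6$ for large $C$. So with probability at least $5/6$,
$$\|\hat v-z_K^\star\|\ge\tfrac12\|z_0\|\,a_\ell^{K_\ell}\ge\tfrac18\,\theta\rho_L\,2^{-b/4}>\sqrt{2\kappa}\;2^{-b}.$$
The last inequality uses $\rho_L\ge2^{-0.3b-2}$, $\ \theta\ge\kappa^{-1/2}$ and $b\ge C\log\kappa$.

By strong convexity, every $\varepsilon$-minimizer lies within $\sqrt{2\kappa}\,2^{-b}$ of the minimizer. Hence the probability that the protocol succeeds and $N_\ell\le k$ is at most $1/6$. It succeeds with probability at least $2/3$, and $k+1\ge K_\ell/4$. This proves (11).

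**Summing over levels.** The distribution of the instance does not depend on $\ell$. Consecutive thresholds $B_\ell$ differ by 1, so the cost of the store's messages alone is at least
$$(B_0)_+\,N_0+\sum_{\ell\ge1,\ B_\ell\ge1}N_\ell.$$
We have $B_\ell\ge1$ whenever $\ell\ge M+6$. By (8) and (11), the expectation of this sum is
$$\Omega\Big(\sqrt\kappa\,b\,(\gamma-M-6)_+ + \sum_{M+6\le\ell\le L}\frac b{\ell+\log\kappa}\Big).$$
Since $b\ge C(M+\log\kappa)$, the last sum is $\Omega\big(b\log\frac b{M+\log\kappa}\big)$ for large $C$. ∎

### B.4 Deferred Proof of Lemma 8

We may assume that $m/K^2$ exceeds a large constant, since otherwise the bound is trivial. Put $\eta=1/(2K)$ and $D=\lfloor\eta m/20\rfloor\ge1$.

We use one fact about the sphere. Let $u$ be a uniform unit vector in a subspace of dimension at least $m-D$, and let $E$ be a fixed subspace of dimension at most $D+1$. Then, for an absolute constant $c_2>0$,
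$$\Pr[\operatorname{dist}(u,E)<1-\eta]\le p:=2^{-c_2\eta m}.\tag{13}$$
Indeed, on this event the projection of $u$ onto $E$ has length more than $\sqrt\eta$. That length is a 1-Lipschitz function of $u$ with mean at most $\sqrt{(D+1)/(m-D)}\le\sqrt\eta/2$. So (13) follows from Lévy's concentration inequality.

Let $\mathcal F_j$ be generated by $U_1,\dots,U_{j-1}$ and $\Pi_1,\dots,\Pi_{j-1}$. Each of these variables is a function of one player's input and of variables revealed before it. The two inputs therefore remain independent given $\mathcal F_j$. Define
$$\tau_j=(1-\eta)^j\|v_0\|\,\mu_1\cdots\mu_j,\qquad\delta_j=\sup_E\Pr[\operatorname{dist}(v_j,E)<\tau_j],$$
where $E$ ranges over $\mathcal F_j$-measurable subspaces of dimension at most $D$. The bound $\delta_j$ also holds when $E$ uses additional independent randomness, since that randomness can be fixed.

Applying (13) to $E+\operatorname{span}(S_1v_0)$ gives $\delta_1\le p$. We will show that, for $1\le j<K$,
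$$\delta_{j+1}\le\delta_j+\frac{\mathcal I+D}{D\log(1/p)}.\tag{14}$$

Let $E$ be an $\mathcal F_{j+1}$-measurable subspace of dimension at most $D$. Write $U=U_{j+1}$ and $A=\mu_{j+1}U+S_{j+1}$. Given $\mathcal F_j$, the pair $(v_j,E)$ is a function of the input of the holder of $U_j$, so it is independent of $U$.

Still given $\mathcal F_j$, draw $D$ independent copies $(v^1,E^1),\dots,(v^D,E^D)$ of this pair, independently of $U$. Call an index $i$

- *fresh* if $\operatorname{dist}\big(v^i,\operatorname{span}(v^1,\dots,v^{i-1})\big)\ge\tau_j$;
- a *hit* if $\operatorname{dist}(Av^i,E^i)<\tau_{j+1}$.

Let $X$ be the number of fresh hits. Each index fails to be fresh with probability at most $\delta_j$, and each triple $(U,v^i,E^i)$ has the law of $(U,v_j,E)$. Therefore
$$D\,\Pr[\operatorname{dist}(v_{j+1},E)<\tau_{j+1}]\le D\delta_j+\mathbb EX.\tag{15}$$

To bound $\mathbb EX$, first fix the copies and suppose that $U$ is Haar-distributed. Condition on $Uv^1,\dots,Uv^{i-1}$, which determine the earlier hits. If $i$ is fresh, then $Av^i=e+\zeta u$, where $e$ and $\zeta\ge\mu_{j+1}\tau_j$ are determined and $u$ is a uniform unit vector in a subspace of dimension at least $m-D$.

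A hit then forces $\operatorname{dist}(u,E^i+\operatorname{span}(e))<1-\eta$, which has probability at most $p$ by (13). Multiplying over $i$ gives $\mathbb E_{\rm Haar}\,p^{-X}\le2^D$.

Now let $\nu$ be the true law of $U$ given $\mathcal F_j$. The Donsker–Varadhan inequality states that $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\,\|\,\mathrm{Haar})+\log\mathbb E_{\rm Haar}2^\phi$ for bounded $\phi$. Apply it with $\phi=X\log(1/p)$, and average over the copies and $\mathcal F_j$. This gives
$$\log(1/p)\,\mathbb EX\le I(U_{j+1};\mathcal F_j)+D.$$
Since the matrices are independent and $j\le K-1$,
$$I(U_{j+1};\mathcal F_j)=I(U_{j+1};\Pi_1,\dots,\Pi_{j-1}\mid U_1,\dots,U_{j-1})\le\mathcal I.$$
Together with (15), this proves (14).

Both $D$ and $\log(1/p)$ are $\Theta(m/K)$, so summing (14) gives $\delta_K=O(K^3\mathcal I/m^2+K^2/m)$. The subspace $\operatorname{span}(\hat v)$ is $\mathcal F_K$-measurable, and $(1-\eta)^K\ge1/2$. The probability in the lemma is therefore at most $\delta_K$. ∎
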